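\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{Haar Scattering at the Noise Threshold:\\ Classifying Random Templates under Tree Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A structured Haar scattering is invariant to the permutations of a binary tree. We determine what this invariance costs in the presence of noise. Each class is a template with $d=2^J$ i.i.d.\ coordinates, observed through a memoryless noise and an unknown tree permutation. Under moment conditions, we compute up to a constant factor the dimension $d_c$ at which classification becomes possible. Beyond it, the number of separable classes is $\exp(\Theta(d/d_c))$. For white Gaussian templates and noise, with a small fraction $t$ of signal energy, $d_c\asymp t^{-\log 2}\,2^{\pi/(2t)}$, which gives a sharp threshold at $t=\pi/(2J)$.

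In this Gaussian model, all classifiers of the depth $J$ structured Haar scattering fail if $t\ll J^{-1/2}$. The gap is closed by also adding and subtracting pairs of channels. The resulting network takes $O(d)$ operations. As $J\to\infty$, a linear classifier of its output succeeds above $(\pi-2)^2$ times the threshold with an absolute value non-linearity, and arbitrarily close to the threshold with a clipped square. If the tree is unknown, pair matching recovers it from polynomially many unlabeled examples.

\medskip
\noindent Keywords: scattering transform, Haar wavelet, invariants, classification, detection threshold, deep networks

\noindent Math Subject Classification: 62H30, 68T07, 94A13, 42C40
\end{abstract}

\section{Introduction}

A classifier of signals must remove the variability due to displacements and keep the differences between classes. Scattering networks do so with a cascade of wavelet transforms, moduli and averages \cite{Mallat,BM}. Their invariance and stability are well understood. Much less is known on how they compare with the best possible invariant. Completeness and bi-Lipschitz bounds \cite{CIM} give little information when the noise is much larger than the signal. A comparison in this regime requires the error of the optimal classifier, for a group of multiscale displacements whose size is exponential in the dimension.

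The Haar scattering of Cheng, Chen and Mallat \cite{CCM} provides a model in which to ask this question. Its structured version iterates sums and absolute differences along a binary tree with $d=2^J$ leaves. The output does not change if the two children of any node are exchanged. These exchanges generate $2^{d-1}$ permutations, which displace the signal at all scales. We ask how much noise a classification invariant to this group can tolerate, and which network achieves this limit.

Section \ref{sec:limit} answers the first question for random templates with i.i.d.\ coordinates. Under moment conditions on the noise, it gives the critical depth $J_c$ up to an additive constant. Far below $J_c$, no classifier is significantly better than a random guess. Above it, each new level doubles the logarithm of the number of separable classes, up to constant factors. For Gaussian templates and noise, where $t$ is the fraction of energy carried by the signal,
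\[
J_c=\frac{\pi}{2t}+\log\frac1t+O(1).
\]
Logarithms are natural unless a base is indicated. Without permutations, each coordinate carries an information of order $t$. With them, it carries an information of order $2^{-J_c}$, which is exponentially small but is never zero.

Section \ref{sec:scat} answers the second question in the Gaussian model. The structured Haar scattering needs a depth of order $t^{-2}$ as opposed to $t^{-1}$, whatever the classifier. For example, if $t=J^{-3/4}$ it cannot separate two classes, although $\exp(d^{1-o(1)})$ classes are separable. The reason is that its channels never interact, so it is invariant to a group which is much too large. We introduce a mixed Haar scattering, which also computes sums and differences of pairs of channels. With a suitable pointwise non-linearity and a linear classifier, it succeeds asymptotically for $Jt\ge\tau$, where $\tau$ is any constant above $\pi/2$. The section ends by showing that the tree can be learned without labels.

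Thresholds for noisy templates are known for circular translations \cite{RBO} and for arbitrary permutations of the rows of a database \cite{EH}. Wavelet invariants for noisy alignment are studied in \cite{HL}. The work closest to ours is by Ganassali, Massouli\'e and Semerjian \cite{GMS}, who relate correlation detection in unlabeled Galton--Watson trees to Otter's constant; see also \cite{MWXY}. From them we take the expansion of a likelihood ratio over unordered trees, and the use of averaging to convert a large second moment into a test. Their threshold is a constant correlation. Our recursion is marginal, so the threshold vanishes with the depth and moments must be controlled over a number of levels which diverges as the signal weakens.

A similar marginal recursion governs directed polymers on diamond lattices. A blow-up given by a tangent function, with a logarithmic correction, was found there in \cite{ACK,Clark}, and fractional moments are used in \cite{LM}. The factors of the polymer recursion are independent, which is not the case here. Correlations across wavelet channels are a familiar tool in texture modeling \cite{PS,MZR}. Our result on channel mixing is that its iteration reaches the statistical limit.

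\section{Classification under Tree Permutations}\label{sec:limit}

\subsection{Noisy templates and critical dimension}

Let $V=\{0,\dots,d-1\}$ with $d=2^J$. The sets $V_{j,n}=\{n2^j,\dots,(n+1)2^j-1\}$ are the nodes of a binary tree. We denote by $G_J$ the group of permutations of $V$ which map every $V_{j,n}$ onto some $V_{j,n'}$.

The noise is specified by a pair of random variables $(a,b)$, a clean value and its noisy version. We suppose that their joint law has a density $L_0(a,b)$ with respect to the product of its marginals. The $K\ge2$ templates $x_1,\dots,x_K$ are independent, and their coordinates are i.i.d.\ copies of $a$. To generate an observation $y$, we draw a uniform class $c$, send the coordinates of $x_c$ independently through the channel $a\to b$, and permute the result by a uniform $g\in G_J$. A classifier estimates $c$ from $y$ and the templates. We write $P_e$ for the smallest error probability, averaged over templates. The classifiers that we construct are invariant to $G_J$, so their error is the same if $g$ is chosen by an adversary.

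Expectations $\E$, probabilities $\Pr$ and norms $\|\cdot\|_p$ refer to an independent template and observation. We write $\E^*$ and $\Pr^*$ when the observation is generated from the template. If $L_0$ is square integrable, it has a singular value decomposition
\begin{equation}\label{svd}
L_0(a,b)=\sum_{k\ge0}\lambda_k\,f_k(a)\,\tilde f_k(b),\qquad \lambda_0=1,\quad f_0=\tilde f_0=1 .
\end{equation}
The critical depth depends on two numbers,
\[
\chi=\sum_{k\ge1}\lambda_k^2=\E(L_0-1)^2\qquad\mbox{and}\qquad \omega=\Big(\sum_{k\ge1}\lambda_k^4\Big)^{1/2}.
\]
We set
\begin{equation}\label{Jc}
J_c=\frac2\omega\arctan\frac\omega\chi+\log\frac1\chi\qquad\mbox{and}\qquad d_c=2^{J_c}.
\end{equation}
Since $\omega\le\chi$, the first term of $J_c$ lies between $\pi/(2\chi)$ and $2/\chi$. The next theorem shows that the transition takes place within a bounded number of levels around $J_c$.

\begin{theorem}\label{thm:main}
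Suppose that $0<\chi\le1$ and $\|L_0\|_5\le A$. There is a constant $C$, which depends only on $A$, such that for all $J\ge0$ and $K\ge2$
\begin{equation}\label{main1}
1-\frac{C\,(1+d/d_c)}{\log K}\ \le\ P_e\ \le\ K\exp\Big(-\frac{d}{C\,d_c}\Big).
\end{equation}
If $J<J_c$ then
\begin{equation}\label{main2}
P_e\ge1-\frac1K-\frac{C}{\sqrt{J_c-J}}~.
\end{equation}
\end{theorem}

Once $d/d_c$ exceeds a constant, the largest $K$ for which $P_e\le1/4$ thus satisfies $\log K\asymp d/d_c$.

Our main example is the \emph{Gaussian model}
\begin{equation}\label{gauss}
y=g\big(\rho\,x_c+\sqrt{1-\rho^2}\,z\big),\qquad 0<\rho\le\tfrac15,\qquad t=\rho^2,
\end{equation}
where the templates and $z$ are independent standard Gaussian vectors. By Mehler's formula, $\lambda_k=\rho^k$ and $f_k=\tilde f_k=h_k$ are the orthonormal Hermite polynomials. Hypercontractivity gives $\|h_k\|_5\le2^k$ \cite{Janson}, so $\|L_0\|_5\le\sum_k(4\rho)^k\le5$. Since $\chi=t/(1-t)$ and $\omega=t/\sqrt{1-t^2}$,
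\[
J_c=\frac\pi{2t}+\log\frac1t+O(1)\qquad\mbox{and}\qquad d_c\asymp t^{-\log2}\,2^{\pi/(2t)} .
\]
If $K$ is fixed, $J\to\infty$ and $Jt\to\tau$, then $P_e\to1-1/K$ for $\tau<\pi/2$ and $P_e\to0$ for $\tau>\pi/2$. The same threshold holds for uniform binary templates whose bits are flipped with probability $(1-\rho)/2$, because then $\chi=\omega=t$.

\subsection{Counting invariants}

We denote by $L_j(x,y)$ the density of $\Pr^*$ with respect to $\Pr$ for signals of size $2^j$. It is the average of $\prod_vL_0(x(v),y(gv))$ over $g\in G_j$. It is invariant to $G_j$ in each variable, and its integral in either variable equals $1$.

Let us cut signals of size $2^{j+m}$ into $2^m$ blocks $x^a$, $y^b$ of size $2^j$. A uniform element of $G_{j+m}$ permutes the blocks by a uniform element of $G_m$, and acts within them by independent uniform elements of $G_j$. Hence
\begin{equation}\label{wreath}
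L_{j+m}(x,y)=\frac1{|G_m|}\sum_{g\in G_m}\ \prod_{a=0}^{2^m-1}L_j(x^a,y^{ga}).
\end{equation}
For $m=1$ this reads
\begin{equation}\label{rec}
L_{j+1}(x,y)=\frac12\Big(L_j(x^0,y^0)\,L_j(x^1,y^1)+L_j(x^0,y^1)\,L_j(x^1,y^0)\Big).
\end{equation}
The optimal classifier maximizes $L_J(x_c,y)$ over $c$, and (\ref{rec}) computes each value with $O(d^2)$ operations.

Let $u_j=\E(L_j-1)^2$, which is the sum of the squared singular values of the kernel $L_j-1$. Let $w_j$ be the sum of their fourth powers. These sums are computed by counting unordered pairs, as in P\'olya's enumeration of trees \cite{Polya}.

\begin{proposition}\label{prop:rec}
If $L_0$ is square integrable then $u_0=\chi$, $w_0=\omega^2$ and
\begin{equation}\label{urec}
u_{j+1}=u_j+\frac{u_j^2+w_j}2~,\qquad w_j\le w_{j+1}\le w_j+w_j^2 .
\end{equation}
Moreover, each of the following bounds holds when its denominator is positive:
\begin{equation}\label{apriori}
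u_j\le\frac{\chi}{1-j\chi}~,\qquad w_j\le\frac{\omega^2}{1-j\omega^2}~.
\end{equation}
\end{proposition}

\begin{proof}
For a labeling $\alpha$ of the $2^j$ leaves by non-negative integers, let $f_\alpha(x)=\prod_vf_{\alpha(v)}(x(v))$. For an orbit $O$ of labelings under $G_j$, let $F_O=|O|^{-1/2}\sum_{\alpha\in O}f_\alpha$, and define $\tilde F_O$ in the same way. These are two orthonormal families. Expanding the product of the kernels (\ref{svd}) and averaging over $G_j$ gives
\begin{equation}\label{expansion}
L_j(x,y)=\sum_O\lambda_O\,F_O(x)\,\tilde F_O(y),\qquad\lambda_O=\prod_v\lambda_{\alpha(v)}\ \mbox{ for }\alpha\in O .
\end{equation}
An orbit at depth $j+1$ is an unordered pair of orbits at depth $j$, which may be equal. The sums $Z_j(p)=\sum_O\lambda_O^p$ therefore satisfy
\[
Z_{j+1}(p)=\tfrac12\big(Z_j(p)^2+Z_j(2p)\big).
\]
Since $Z_j(2)=1+u_j$, $Z_j(4)=1+w_j$ and $1\le Z_j(8)\le1+w_j^2$, we obtain (\ref{urec}). As $w_j\le u_j^2$, both sequences satisfy $s_{j+1}\le s_j+s_j^2$. This implies $1/s_{j+1}\ge1/s_j-1$, and hence (\ref{apriori}).
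\end{proof}

Each level keeps the previous invariants, by summing them over the two blocks, and creates one new invariant for each pair of them. In the Gaussian model, (\ref{urec}) is close to the differential equation $u'=(u^2+t^2)/2$ with $u(0)=t$. Its solution $t\tan(\pi/4+jt/2)$ blows up at $jt=\pi/2$. The following lemma makes this precise. It is proved in Appendix \ref{app:depth}.

\begin{lemma}\label{lem:depth}
Suppose that $0<\chi\le1$. There is a largest integer $j_*$ such that $u_{j_*}\le1$, and $|j_*-J_c|$ is bounded by an absolute constant. For $j\le j_*$ we have $u_j\le3/(3+j_*-j)$.
\end{lemma}

\subsection{From invariants to error probabilities}

A small $u_J$ makes classification impossible. Upper bounds on the error are expressed with the Bhattacharyya coefficient $B_j=\E\sqrt{L_j}$. By the Cauchy--Schwarz inequality on an event $\mathcal A$ and on its complement,
\begin{equation}\label{Btest}
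B_j\le\Pr(\mathcal A)^{1/2}+\Pr^*(\mathcal A^c)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:basic}
For any density $L_0$,
\begin{equation}\label{chi2}
1-P_e\le\frac1K+\big(\E(L_J-1)^2\big)^{1/2}.
\end{equation}
If $B_j\le1/2$ for some $j\le J$ then $P_e\le K\,2^{-2^{J-j-1}}$.
\end{lemma}

\begin{proof}
The optimal probability of success is $K^{-1}\,\E\max_cL_J(x_c,y)$. The maximum is at most $1+\sum_c|L_J(x_c,y)-1|$, which proves (\ref{chi2}).

The probability that a given wrong template $x'$ has a likelihood at least as large as that of the true template $x$ is at most $\E\sqrt{L_J(x,y)L_J(x',y)}$. Integrating in $x'$ with Jensen's inequality bounds this by $B_J$, so $P_e\le KB_J$. Since the square root is subadditive, (\ref{rec}) gives $\sqrt2B_{i+1}\le(\sqrt2B_i)^2$. We iterate this inequality from $i=j$.
\end{proof}

A large value of $u_j$ does not by itself provide a test, because it could be produced by rare events. The main step of the proof excludes this possibility, uniformly in $\chi$. Its proof is in Appendix \ref{app:key}.

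\begin{lemma}\label{lem:key}
Under the hypotheses of Theorem \ref{thm:main}, there exists $j\le j_*+C$ such that $B_j\le1/2$, where $C$ depends only on $A$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $J_c-J$ exceeds a large enough constant then (\ref{main2}) follows from (\ref{chi2}) and Lemma \ref{lem:depth}. Otherwise it is trivial for $C$ large.

Let $j$ be given by Lemma \ref{lem:key}, so that $2^j/d_c$ is bounded above. If $J\ge j$, Lemma \ref{lem:basic} gives the upper bound of (\ref{main1}). If $J<j$ then $d/d_c$ is bounded, and this upper bound exceeds $1$ for $C$ large.

Finally, let $I_j=\E(L_j\log L_j)$ be the mutual information between a template and its observation. Jensen's inequality gives $I_j\le\log(1+u_j)\le\log2$ for $j\le j_*$. The convexity of $s\log s$ applied to (\ref{rec}) gives $I_{j+1}\le2I_j$. Hence $I_J\le(1+2^{J-j_*})\log2$. The information between $c$ and $y$ given the templates is at most $I_J$. Fano's inequality yields $P_e\ge1-(I_J+\log2)/\log K$, which is the lower bound of (\ref{main1}).
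\end{proof}

\section{Haar Scattering in Gaussian Noise}\label{sec:scat}

The optimal classifier compares every node of the observation with every node of the same size in the template. A scattering computes an invariant vector from each signal alone. This section evaluates what is lost by doing so, in the Gaussian model (\ref{gauss}).

We use the orthonormal Haar basis, which consists of $d^{-1/2}1_V$ and of the wavelets
\[
\psi_{j,n}=2^{-j/2}\big(1_{V_{j-1,2n}}-1_{V_{j-1,2n+1}}\big),\qquad1\le j\le J,\quad0\le n<2^{J-j}.
\]
A tree permutation maps $\psi_{j,n}$ to some $\pm\psi_{j,n'}$. The sign is removed by an even Lipschitz non-linearity $\eta$. We normalize it so that $\E\,\eta(Z)=0$ and $\E\,\eta(Z)^2=1$ for a standard Gaussian $Z$. Its efficiency is
\[
\kappa=\big(\E\,\eta(Z)\,h_2(Z)\big)^2\le1,\qquad h_2(a)=(a^2-1)/\sqrt2 .
\]
Since $\E\,|Z|h_2(Z)=\pi^{-1/2}$ and $\Var|Z|=1-2/\pi$, the normalized absolute value has $\kappa=1/(\pi-2)$. The normalized clipped square $\min(a^2,R^2)$ converges to $h_2$ in mean square, so its efficiency tends to $1$ as $R\to\infty$.

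\subsection{Structured Haar scattering}

The structured Haar scattering of \cite{CCM} starts from $S_0x(n,0)=x(n)$ and iterates
\begin{align*}
S_{j+1}x(n,2q)&=S_jx(2n,q)+S_jx(2n+1,q),\\
S_{j+1}x(n,2q+1)&=|S_jx(2n,q)-S_jx(2n+1,q)| .
\end{align*}
We apply these formulas to real signals. The index $n$ is a position and $q$ is a channel. The $d$ coefficients of $S_Jx$ are invariant to $G_J$. Those computed with a single absolute value are said to be of order one, and are proportional to $\sum_n|\lb x,\psi_{j,n}\rb|$. The next theorem shows that the whole transform tolerates the same order of noise as these $J$ coefficients.

\begin{theorem}\label{thm:struct}
In the Gaussian model, any classifier which depends on $y$ only through $S_Jy$ has an error probability of at least
\begin{equation}\label{structlow}
1-\frac1K-2\sqrt{t+Jt^2}~.
\end{equation}
There is a linear classifier of the order one coefficients whose error is at most $CK/(Jt^2)$, for an absolute constant $C$.
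\end{theorem}

\begin{proof}
We may suppose that $Jt^2\le1/4$ when proving (\ref{structlow}). Let $W_jx=(\lb x,\psi_{j,n}\rb)_n$. The coefficients of $S_Jx$ whose first absolute value occurs at layer $j$ are those of $S_{J-j}(2^{j/2}|W_jx|)$. Let $\Gamma$ be the orthogonal group which fixes $1_V$ and acts on each $W_jx$ by arbitrary sign changes and an element of $G_{J-j}$, chosen separately for each $j$. It contains $G_J$ and leaves $S_J$ invariant. The error of the classifier is thus unchanged if $g$ is uniform in $\Gamma$.

In the Haar basis, the likelihood ratio $L$ of this new problem is a product of independent factors. The factor associated with $1_V$ has second moment $1/(1-t)$. The factor of scale $j$ is the likelihood ratio of a tree of depth $J-j$, whose leaf density is
\[
\tfrac12\big(L_0(a,b)+L_0(a,-b)\big)=\sum_k\rho^{2k}\,h_{2k}(a)\,h_{2k}(b).
\]
This density has $\chi=t^2/(1-t^2)$, so by (\ref{apriori}) the second moment of the factor is at most $1+2t^2$. Hence
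\[
\E(L-1)^2\le e^{2t+2Jt^2}-1\le4(t+Jt^2).
\]
The proof of (\ref{chi2}) applies to any likelihood ratio and gives (\ref{structlow}).

For the second claim, let $\eta$ be the normalized absolute value and $s_j(x)=2^{-(J-j)/2}\sum_n\eta(\lb x,\psi_{j,n}\rb)$. The $s_j$ are independent and centered, with variance $1$ and bounded fourth moments. We maximize $T_c=\sum_js_j(x_c)s_j(y)$, and by invariance we may take $g$ equal to the identity. For a wrong class, $T_c$ has mean $0$ and variance $J$. For the true class, its variance is $O(J)$ and Mehler's formula shows that its mean is at least $\kappa Jt$. We conclude with Chebyshev's inequality at the level $\kappa Jt/2$.
\end{proof}

On a single $W_jx$, the groups $G_J$ and $\Gamma$ induce the same transformations. The bound (\ref{structlow}) therefore holds for any collection of $G_J$ invariants each of which depends on a single wavelet scale. Changing the non-linearity or the processing within each scale does not help. What is lost is that all scales undergo the same displacement.

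\subsection{Polynomial invariants}

Scales can be coupled by polynomial invariants, such as the analogues of a bispectrum. The following low degree bound, in the sense of \cite{KWB}, shows that statistics of bounded degree have a vanishing signal to noise ratio when $Jt$ is fixed.

\begin{proposition}
In the Gaussian model with $4Jt\ge1$, let $T(x,y)$ be square integrable under $\Pr$ and polynomial of degree at most $k$ in $y$. Then
\[
(\E^*T-\E T)^2\le\frac{(4Jt)^k}{2J}\,\E(T-\E T)^2 .
\]
\end{proposition}

\begin{proof}
Let $n_l$ be the number of orbits of labelings with $\sum_v\alpha(v)=l$. Only the terms of (\ref{expansion}) with $1\le l\le k$ contribute to $\E^*T-\E T=\E[(L_J-1)(T-\E T)]$. Their squared norm is $\sum_{l=1}^kn_lt^l\le(t/s)^k\sum_{l\ge1}n_ls^l$, with $s=1/(4J)$. The last sum is the value of $u_J$ at $t=s$, which is at most $1/(2J)$ by (\ref{apriori}).
\end{proof}

This suggests iterating the interactions between channels.

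\subsection{Mixed Haar scattering}

A mixed Haar scattering is a cascade of $M$ stages. Each stage computes $D$ wavelet scales and averages over $P$ further levels of the tree. For $J$ large we take
\[
M=\lfloor\tfrac14\log_2J\rfloor,\qquad P=\lceil\sqrt J\,\rceil,\qquad D=\lfloor J/M\rfloor-P .
\]
The input of a stage is an array $F(n,q)$ with $Q$ channels. Its positions are divided into consecutive blocks of size $2^{D+P}$, and each block produces one row of the output. Within a block, we compute the wavelet coefficients $U_{j,n}(q)=\lb F(\cdot,q),\psi_{j,n}\rb$ for $1\le j\le D$. A Haar filter is then applied to each pair of channels $q<q'$, before the non-linearity:
\[
\phi_{q,q'}(U)=\frac1{\sqrt2}\left[\eta\Big(\frac{U(q)+U(q')}{\sqrt2}\Big)-\eta\Big(\frac{U(q)-U(q')}{\sqrt2}\Big)\right],\qquad\phi_{q,q}(U)=\eta(U(q)).
\]
The output row consists of the following normalized sums over the block, for $1\le j\le D$ and $q\le q'$:
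\begin{equation}\label{stage}
2^{-(D+P)/2}\sum_nF(n,q)\qquad\mbox{and}\qquad2^{-(D+P-j)/2}\sum_n\phi_{q,q'}(U_{j,n}).
\end{equation}
The first stage is applied to $x$, which has one channel. After $M$ stages, we add the remaining rows and divide by the square root of their number. The result is written $\Phi_Jx$. Unlike $S_J$, this transform does not preserve the dimension or the norm.

A tree permutation of a block replaces the vector $U_{j,n}$ by some $\pm U_{j,n'}$, and $\phi_{q,q'}(-U)=\phi_{q,q'}(U)$. By induction over stages, $\Phi_J$ is invariant to $G_J$. The number $Q_m$ of channels after $m$ stages satisfies $Q_0=1$ and $Q_{m+1}\le JQ_m^2$, so
\begin{equation}\label{width}
\log Q_M\le2^M\log J\le J^{1/4}\log J .
\end{equation}
Stage $m+1$ takes $O(d\,2^{-m(D+P)}Q_m^2)$ operations. Since $D+P$ is of order $J/\log J$, the first stage dominates. The $Q_M=d^{o(1)}$ coefficients of $\Phi_Jx$ are thus computed with $O(d)$ operations.

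We now follow the correlations between the channels of a template and those of its observation. For $r\in[0,1]^Q$, let $\N(r)$ be the law of $Q$ independent pairs of standard Gaussian variables, where the pair $q$ is jointly Gaussian with correlation $r(q)$.

\begin{lemma}\label{lem:stage}
Let a stage be applied to two arrays whose pairs of rows are i.i.d.\ with law $\N(r)$. The pair of output rows is centered and has the covariance of a law $\N(r^+)$. The vector $r^+$ consists of the entries of $r$ and, for each $q\le q'$, of $D$ copies of a number $r(q,q')\ge\kappa\,r(q)\,r(q')$.
\end{lemma}

\begin{proof}
The Haar transform is orthogonal, so the normalized sums and the pairs $(U,U')$ of wavelet vectors of the two arrays are again i.i.d.\ with law $\N(r)$. It is enough to compute the covariances of the variables $\phi_{q,q'}(U)$ and $\phi_{q,q'}(U')$. They are centered with variance $1$, since $(U(q)\pm U(q'))/\sqrt2$ are independent standard Gaussians.

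For $q<q'$, the function $\phi_{q,q'}$ is odd in $U(q)$ and in $U(q')$, whereas $\phi_{q,q}$ is even. The law $\N(r)$ is invariant to a sign change of any pair $(U(q),U'(q))$. Variables with distinct indices are thus uncorrelated if one index is off the diagonal. If both are on the diagonal, they are independent.

By Mehler's formula, the correlation $r(q,q')=\E\,\phi_{q,q'}(U)\phi_{q,q'}(U')$ is a sum of non-negative terms, one for each Hermite component. The component of degree two is $\pm\sqrt\kappa\,U(q)U(q')$ if $q<q'$, and $\pm\sqrt\kappa\,h_2(U(q))$ if $q=q'$. In both cases it contributes $\kappa\,r(q)r(q')$.
\end{proof}

Let $r_0=\rho$, $r_{m+1}=r_m^+$ and $v_m=\sum_qr_m(q)^2$. One entry of $r_m$ equals $\rho$, so $\sum_qr_m(q)^4\ge t^2$. Lemma \ref{lem:stage} gives
\begin{equation}\label{vrec}
v_{m+1}\ge v_m+\kappa^2D\,\frac{v_m^2+t^2}2~,\qquad v_0=t .
\end{equation}
This is a step of length $\kappa^2D$ of the differential equation which governs the optimal classifier. We use the linear classifier which maximizes
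\begin{equation}\label{score}
T_c=\sum_qr_M(q)\ \overline\Phi_Jx_c(q)\ \overline\Phi_Jy(q),
\end{equation}
where $\overline\Phi_J$ is $\Phi_J$ minus its mean for a standard Gaussian input. The next theorem shows that it succeeds as soon as the equation has time to blow up. The proof is in Appendix \ref{app:mixed}.

\begin{theorem}\label{thm:mixed}
Fix a normalized even Lipschitz function $\eta$ with $\kappa>0$, and $\tau>\pi/(2\kappa^2)$. There exists $\sigma>0$ such that for all large enough $J$, in the Gaussian model with any $t\ge\tau/J$ and $K\ge2$, the classifier (\ref{score}) has an error probability of at most $K\exp(-J^\sigma)$.
\end{theorem}

With an absolute value, the condition is $\tau>\pi(\pi-2)^2/2\approx2.05$. For any $\tau>\pi/2\approx1.57$ it is met by a clipped square with $R$ large enough. By Theorem \ref{thm:main}, no classifier succeeds below $\pi/2$. Table \ref{tab} collects these results. They are asymptotic, and the parameters $M$, $P$, $D$ are not tuned for signals of moderate size.

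\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
\hline
Representation & No better than chance if & Error tends to $0$ if\\
\hline
Full signal & $\limsup Jt<\pi/2$ & $\liminf Jt>\pi/2$\\
Mixed scattering, clipped square & $\limsup Jt<\pi/2$ & $\liminf Jt>\pi/2$, $R$ large\\
Mixed scattering, absolute value & $\limsup Jt<\pi/2$ & $\liminf Jt>\pi(\pi-2)^2/2$\\
Structured Haar scattering & $Jt^2\to0$ & $Jt^2\to\infty$\\
\hline
\end{tabular}
\caption{\small Classification of a fixed number of templates in the Gaussian model, as $J\to\infty$.}
\label{tab}
\end{table}

To separate many classes, one can stop the scattering near the critical scale and leave the coarser permutations to a non-linear classifier.

\begin{proposition}\label{prop:local}
Fix $\eta$ and $\tau$ as in Theorem \ref{thm:mixed}. In the Gaussian model, let $t$ be small enough and $J\ge J_0=\lceil\tau/t\rceil$. There is a classifier which only uses the values of $\Phi_{J_0}$ on the blocks $V_{J_0,n}$ of $y$ and of the templates, and whose error is at most $K\,2^{-d/2^{J_0+1}}$.
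\end{proposition}

\begin{proof}
These values follow the model of Section \ref{sec:limit} on a tree of depth $J-J_0$, where $a$ and $b$ are the scattering vectors of a clean block and of its noisy version. The test (\ref{twoerrors}) of Appendix \ref{app:mixed} and (\ref{Btest}) show that this model has $B_0\le1/2$ when $J_0$ is large. We apply Lemma \ref{lem:basic}.
\end{proof}

Since $2^{J_0}=d_c^{\,2\tau/\pi+o(1)}$ as $t\to0$, this gives the upper bound of (\ref{main1}) with $d_c$ raised to a power arbitrarily close to $1$, for a clipped square.

\subsection{Learning the tree by pair matching}

Suppose now that the coordinates of all signals are scrambled by one unknown permutation. We are given $N$ unlabeled examples $y_i$, generated independently by (\ref{gauss}) from the same templates. As in \cite{CCM}, we learn the sets $V_{j,n}$ level by level with a minimum cost pairing. Neighboring values of white templates need not be close, so we do not use their variation cost. We compare rows of a covariance matrix, as is done for latent tree models \cite{CTAW}.

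Let $\widehat\Sigma=N^{-1}\sum_iy_iy_i^T$. Given the sets of level $j$, choose one vertex $p_n$ in each of them. The sets of level $j+1$ are the unions defined by a perfect matching which minimizes the sum of the costs
\[
C(n,n')=\max_{m\ne n,n'}\big|\widehat\Sigma(p_n,p_m)-\widehat\Sigma(p_{n'},p_m)\big| .
\]
When two sets remain they are merged. This algorithm runs in polynomial time.

\begin{theorem}\label{thm:learn}
In the Gaussian model, for $0<\epsilon<1/2$, all sets $V_{j,n}$ are recovered with probability at least $1-\epsilon$ if
\[
N\ge C\,\frac{K\,d^2\,\log^7(Kd/\epsilon)}{\epsilon^2\,t^2}~,
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $\Sigma$ be the expectation of $yy^T$ given the templates. It commutes with $G_J$. Exchanging the children of $V_{j,n}$ changes the sign of $\psi_{j,n}$ and fixes $1_V$ and all other wavelets of scale at least $j$. It follows that $\Sigma$ is diagonal in the Haar basis. Its eigenvalue at scale $j$ is $1-t+te_j$, where $e_j$ is the average of $\lb x_c,\psi_{j,n}\rb^2$ over $c$ and $n$. Let $e_\infty$ be the same average for $d^{-1/2}1_V$. If the lowest common node of two distinct vertices has level $h$, their entry in $\Sigma$ is
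\[
\gamma_h=t\Big(\frac{e_\infty}d+\sum_{j>h}2^{-j}e_j-2^{-h}e_h\Big).
\]
The $e_j$ are independent, and $\gamma_{h'}$ does not involve $e_h$ if $h<h'$. The variable $e_h$ is an average of $\nu=K2^{J-h}\ge4$ squared Gaussians, so its density is at most $\sqrt\nu$. The probability that $|\gamma_h-\gamma_{h'}|\le\Delta$ is thus at most $2\Delta d\sqrt K/t$. For $\Delta=\epsilon t/(3J^2d\sqrt K)$, all these differences exceed $\Delta$ with probability at least $1-\epsilon/3$.

With probability at least $1-\epsilon/3$, all template coordinates are bounded by $b=(2\log(6Kd/\epsilon))^{1/2}$. Given such templates, products of two coordinates of $y$ have a sub-exponential norm $O(b^2)$. By Bernstein's inequality \cite{Vershynin}, if $N\ge Cb^4\Delta^{-2}\log(d/\epsilon)$ then all entries of $\widehat\Sigma-\Sigma$ are smaller than $\Delta/4$ in absolute value, with probability at least $1-\epsilon/3$. Our hypothesis on $N$ implies this condition.

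Suppose that these three events hold and that level $j$ is correct. Two siblings have a cost below $\Delta/2$. If $n$ and $n'$ are not siblings, taking for $m$ the sibling of $n$ shows that their cost exceeds $\Delta/2$. The true pairing is therefore the unique minimizer, and we conclude by induction on $j$.
\end{proof}

The classifiers above depend on the tree only through the sets $V_{j,n}$. Learning the tree thus increases their error probability by at most $\epsilon$.

\begin{thebibliography}{99}\small

\bibitem{ACK} T. Alberts, J. Clark and S. Koci\'c. The intermediate disorder regime for a directed polymer model on a hierarchical lattice. \emph{Stochastic Process. Appl.}, 127, 2017.

\bibitem{BM} J. Bruna and S. Mallat. Invariant scattering convolution networks. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 35, 2013.

\bibitem{CIM} J. Cahill, J. W. Iverson and D. G. Mixon. Towards a bilipschitz invariant theory. arXiv:2305.17241.

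\bibitem{CCM} X. Cheng, X. Chen and S. Mallat. Deep Haar scattering networks. arXiv:1509.09187, 2015.

\bibitem{CTAW} M. J. Choi, V. Y. F. Tan, A. Anandkumar and A. S. Willsky. Learning latent tree graphical models. \emph{J. Mach. Learn. Res.}, 12, 2011.

\bibitem{Clark} J. Clark. High-temperature scaling limit for directed polymers on a hierarchical lattice with bond disorder. \emph{J. Stat. Phys.}, 174, 2019.

\bibitem{EH} D. Elimelech and W. Huleihel. Phase transitions in the detection of correlated databases. \emph{Proc. ICML}, 2023.

\bibitem{GMS} L. Ganassali, L. Massouli\'e and G. Semerjian. Statistical limits of correlation detection in trees. \emph{Ann. Appl. Probab.}, 34, 2024.

\bibitem{HL} M. Hirn and A. Little. Wavelet invariants for statistically robust multi-reference alignment. arXiv:1909.11062.

\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

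\bibitem{KWB} D. Kunisky, A. S. Wein and A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

\bibitem{LM} H. Lacoin and G. Moreno. Directed polymers on hierarchical lattices with site disorder. \emph{Stochastic Process. Appl.}, 120, 2010.

\bibitem{Mallat} S. Mallat. Group invariant scattering. \emph{Comm. Pure Appl. Math.}, 65, 2012.

\bibitem{MZR} S. Mallat, S. Zhang and G. Rochette. Phase harmonic correlations and convolutional neural networks. \emph{Inf. Inference}, 9, 2020.

\bibitem{MWXY} C. Mao, Y. Wu, J. Xu and S. H. Yu. Testing network correlation efficiently via counting trees. \emph{Ann. Statist.}, 52, 2024.

\bibitem{Polya} G. P\'olya. Kombinatorische Anzahlbestimmungen f\"ur Gruppen, Graphen und chemische Verbindungen. \emph{Acta Math.}, 68, 1937.

\bibitem{PS} J. Portilla and E. P. Simoncelli. A parametric texture model based on joint statistics of complex wavelet coefficients. \emph{Int. J. Comput. Vis.}, 40, 2000.

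\bibitem{RBO} E. Romanov, T. Bendory and O. Ordentlich. Multi-reference alignment in high dimensions: sample complexity and phase transition. arXiv:2007.11482.

\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma \ref{lem:depth}}\label{app:depth}

By (\ref{urec}), $u_j$ increases to infinity, so $j_*$ exists. If $u_j\le1$ then
\[
\frac1{u_j}-\frac1{u_{j+1}}\ge\frac1{2+u_j}\ge\frac13 .
\]
Summing gives $1/u_j\ge1+(j_*-j)/3$, which is the last claim. For $j=0$ it shows that $j_*\le3/\chi$. Both $j_*$ and $J_c$ are thus bounded if $\chi$ is bounded below, and we may suppose that $\chi$ is smaller than an absolute constant. All implied constants below are absolute.

For $j\le j_*$ we have $j\omega^2\le3\chi$, so (\ref{urec}) and (\ref{apriori}) give $w_j=\omega^2(1+O(\chi))$. With $s_j=u_j^2+\omega^2$ we obtain
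\begin{equation}\label{incr}
u_{j+1}-u_j=\frac{s_j}2\,(1+O(\chi)).
\end{equation}
Since $u_{j_*+1}>1$, this implies $u_{j_*}\ge1/2$. Error terms will be summed with
\begin{equation}\label{errs}
\sum_{j<j_*}(u_j^2+\chi)\le2u_{j_*}+j_*\chi\le5 .
\end{equation}

We first estimate the sum of the $u_j$. By (\ref{incr}),
\[
\log\frac{s_{j+1}}{s_j}=\log\Big(1+\frac{(u_{j+1}-u_j)(u_{j+1}+u_j)}{s_j}\Big)=u_j+O(u_j^2+\chi).
\]
Since $s_0\asymp\chi^2$ and $s_{j_*}\asymp1$, it follows from (\ref{errs}) that
\begin{equation}\label{sumu}
\sum_{j<j_*}u_j=2\log\frac1\chi+O(1).
\end{equation}

Now let $\theta_j=\arctan(u_j/\omega)$. The subtraction formula for tangents and (\ref{incr}) give
\[
\tan(\theta_{j+1}-\theta_j)=\frac{\omega\,(u_{j+1}-u_j)}{s_j+u_j(u_{j+1}-u_j)}=\frac\omega2\Big(1-\frac{u_j}2+O(u_j^2+\chi)\Big).
\]
The same expansion holds for $\theta_{j+1}-\theta_j$, because $\omega^2\le\chi$. Summing it with (\ref{errs}) and (\ref{sumu}) yields
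\[
\theta_{j_*}-\theta_0=\frac\omega2\Big(j_*-\log\frac1\chi+O(1)\Big).
\]
The left side equals $\arctan(\omega/\chi)-\arctan(\omega/u_{j_*})=\arctan(\omega/\chi)+O(\omega)$. Hence $j_*=J_c+O(1)$. \qed

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

Let $\varepsilon_j=L_j-1$ and $a_j=\|\varepsilon_j\|_4$. The kernel $\varepsilon_j$ has integral zero in each variable. For signals made of $p=2^m$ blocks of size $2^j$, we define
\begin{equation}\label{Tdef}
T=\frac1p\sum_{a,b}\varepsilon_j(x^a,y^b).
\end{equation}
We use $T$ twice, first to control fourth moments and then as a test.

\paragraph{Fourth moments below the critical depth.}
In the expansion of $\E T^4$, a term vanishes if one block of $x$ or one block of $y$ appears exactly once. There are at most $9p^4$ terms in which the four indices $a$ form two distinct pairs, and so do the four indices $b$. Such a term equals $u_j^2$ if the two pairings agree, and $w_j\le u_j^2$ otherwise. In the remaining terms all indices $a$ are equal or all indices $b$ are equal. There are at most $7p^3$ of them, each bounded by $a_j^4$. Hence
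\[
\E T^4\le9u_j^2+7p^{-1}a_j^4 .
\]
For $m=11$ this gives $\|T\|_4\le\sqrt{3u_j}+a_j/4$.

Let us expand (\ref{wreath}) with $L_j=1+\varepsilon_j$. Since $G_m$ is transitive, the linear terms add up to $T$. For a fixed $g$ the factors are independent. The terms of higher degree thus have a total $L^4$ norm of at most $(1+a_j)^p-1-pa_j$, which is at most $p^2a_j^2$ if $pa_j\le1$. In this case
\[
a_{j+m}\le\sqrt{3u_j}+\frac{a_j}4+p^2a_j^2 .
\]
With $\alpha=1/(4p^2)$, we deduce that
\begin{equation}\label{trap}
a_j\le\alpha\ \mbox{ and }\ u_j\le\alpha^2/12\qquad\Longrightarrow\qquad a_{j+m}\le\alpha .
\end{equation}

Interpolation between $L^2$ and $L^5$ gives $a_0\le\chi^{1/12}(A+1)^{5/6}$. Choose $0<\delta\le\alpha^2/12$, depending only on $A$, such that $\chi\le\delta$ implies $a_0\le\alpha$. Let $j_1$ be the smallest non-negative multiple of $11$ such that $u_{j_1}>\delta$. Then $j_1\le j_*+11$. If $j_1=0$ then $\|L_{j_1}\|_4\le A$. Otherwise $a_0\le\alpha$, and iterating (\ref{trap}) gives $\|L_{j_1}\|_4\le1+\alpha$.

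\paragraph{Crossing the critical depth.}
For $j\ge j_1$, equation (\ref{urec}) gives $u_{j+1}\ge u_j+\delta^2/2$, and (\ref{rec}) gives $\|L_{j+1}\|_4\le\|L_j\|_4^2$. At $j_2=j_1+\lceil400/\delta^2\rceil$ we thus have
\[
u:=u_{j_2}\ge200\qquad\mbox{and}\qquad\|L_{j_2}\|_4\le A',
\]
where $A'$ depends only on $A$.

\paragraph{Construction of a test.}
We now take (\ref{Tdef}) with $j=j_2$, where $p=2^m$ is the smallest power of two above $A'(A'+1)^2$. We have $\E T=0$ and $\E T^2=u$.

The statistic $T$ is invariant to $G_{j_2+m}$. Under $\Pr^*$ we may therefore suppose that $y$ is not permuted, so that the pairs $(x^a,y^a)$ are independent. The diagonal part of $T$ has mean $\E(L_{j_2}\varepsilon_{j_2})=u$. Its variance is at most $p^{-1}\E(L_{j_2}\varepsilon_{j_2}^2)\le1$, by the choice of $p$.

Two off-diagonal terms, of indices $(a,b)$ and $(a',b')$, are orthogonal unless $\{a,b\}=\{a',b'\}$. Indeed, in all other cases one index appears only once, and we can integrate over its block. Each term has second moment $u$, so the off-diagonal part of $T$ has a second moment of at most $2u$. It follows that
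\[
\E^*(T-u)^2\le2(1+2u)\le6u .
\]
For $\mathcal A=\{T\ge u/2\}$, Chebyshev's inequality gives $\Pr(\mathcal A)\le4/u$ and $\Pr^*(\mathcal A^c)\le24/u$. By (\ref{Btest}), $B_{j_2+m}\le7/\sqrt u\le1/2$. Finally, $j_2+m-j_*$ is bounded above in terms of $A$. \qed

\section{Proof of Theorem \ref{thm:mixed}}\label{app:mixed}

Constants in this appendix may depend on $\eta$ and $\tau$, but not on $t$, $J$ or $K$. We write $\mathcal W_2$ for the quadratic Wasserstein distance. A crude central limit theorem is sufficient.

\begin{lemma}\label{lem:clt}
Let $\xi_1,\dots,\xi_p$ be i.i.d.\ centered vectors of $\R^Q$ whose coordinates have fourth moments at most $C_0$. Let $X=p^{-1/2}\sum_i\xi_i$, and let $Y$ be a centered Gaussian vector with the same covariance. Then $\mathcal W_2(X,Y)\le C\,Q\,p^{-1/18}$, where $C$ depends only on $C_0$.
\end{lemma}

\begin{proof}
Let $f$ be $1$-Lipschitz and let $f_s$ be its convolution with a Gaussian of covariance $s^2I$. Then $|f-f_s|\le s\sqrt Q$, and the third derivative of $f_s$ in any unit direction is at most $\sqrt2\,s^{-2}$ in absolute value. We replace the $\xi_i$ one at a time by Gaussian vectors with the same covariance. Taylor's formula gives $|\E f_s(X)-\E f_s(Y)|\le Cs^{-2}p^{-1/2}Q^{3/2}$. For $s=p^{-1/6}$, Kantorovich duality provides a coupling with $\E\|X-Y\|\le CQ^{3/2}p^{-1/6}$. Any coupling satisfies $\E\|X-Y\|^4\le CQ^2$. We conclude with $\E\|X-Y\|^2\le(\E\|X-Y\|)^{2/3}(\E\|X-Y\|^4)^{1/3}$.
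\end{proof}

\paragraph{Growth of the correlations.}
Let $h=\kappa^2\tau D/(2J)$. As $J\to\infty$ we have $h\to0$ and $Mh\to\kappa^2\tau/2>\pi/4$. Define $b_0=1$ and $b_{m+1}=b_m+h(1+b_m^2)$. Since $t\ge\tau/J$, an induction with (\ref{vrec}) gives $v_m\ge tb_m$.

The angles $\theta_m=\arctan b_m$ start at $\pi/4$, remain below $\pi/2$, and satisfy
\[
\tan(\theta_{m+1}-\theta_m)=\frac h{1+hb_m}~.
\]
As long as $b_m\le h^{-1/2}$, they increase by $h(1-o(1))$ at each step. Hence $b_m>h^{-1/2}$ after at most $(\pi/4+o(1))/h$ steps. Then, as long as $hb_m\le2$, we have $1/b_m-1/b_{m+1}\ge h/3$. Hence $hb_m>2$ after at most $3h^{-1/2}+1$ further steps.

For large $J$ at least $\beta M$ of the $M$ steps remain, for some constant $\beta>0$. Each of them satisfies $hb_{m+1}\ge(hb_m)^2$, so $b_M\ge2^{2^{\beta M}}$. Since $2^M\ge J^{1/4}/2$ and $t\ge\tau/J$, we obtain for $\sigma=\beta/5$ and $J$ large
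\begin{equation}\label{vlarge}
v:=v_M\ge\exp(2J^\sigma).
\end{equation}

\paragraph{Gaussian approximation.}
Let $x$ be the template of the true class. By invariance we may suppose that $g$ is the identity. After $m$ stages, the pairs formed by a row computed from $x$ and the same row computed from $y$ are i.i.d. Let $\delta_m$ be the $\mathcal W_2$ distance between the law of such a pair, after centering, and $\N(r_m)$. We have $\delta_0=0$.

Couple each centered pair optimally with a vector of law $\N(r_m)$, independently over positions, and apply the next stage to both arrays. Centering does not modify wavelet coefficients. The coupling errors are independent and centered, and wavelets have norm one. The pairs of wavelet vectors of the two arrays thus differ by $\delta_m$ in quadratic mean, and so do the normalized sums.

Let $\ell\ge1$ be a Lipschitz constant of $\eta$, which is also one for each $\phi_{q,q'}$. At a fixed scale $j$, the terms of the second sum in (\ref{stage}) depend on disjoint sets of rows, so they are i.i.d. The variance of the difference between the two normalized sums is therefore the variance of the difference between single terms. After centering, the two outputs differ by at most $\ell\,\delta_m$ in each channel, in quadratic mean.

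For the Gaussian array, the output pair is a normalized sum of $2^P$ i.i.d.\ vectors, one for each group of $2^D$ consecutive rows. By Lemma \ref{lem:stage}, they are centered and have the covariance of $\N(r_{m+1})$. Their coordinates are normalized sums of i.i.d.\ centered variables whose fourth moments are bounded in terms of $\eta$. Lemma \ref{lem:clt} and the triangle inequality give
\[
\delta_{m+1}\le\ell\,Q_M^{1/2}\,\delta_m+C\,Q_M\,2^{-P/18}.
\]
By (\ref{width}) and $P\ge\sqrt J$, for $J$ large
\begin{equation}\label{dsmall}
\delta_M\le C\,M\,Q_M\,(\ell\,Q_M^{1/2})^M\,2^{-P/18}\le2^{-\sqrt J/20}.
\end{equation}
The final normalized sum of rows preserves $\N(r_M)$ and does not increase this distance. We can thus couple $(\overline\Phi_Jx,\overline\Phi_Jy)$ with a pair $(Y,Y')$ of law $\N(r_M)$, within $\delta_M$ in quadratic mean.

\paragraph{Classification error.}
Let $\Lambda$ be the diagonal matrix with entries $r_M(q)\in[0,1]$. The Gaussian score $\tilde T=\lb\Lambda Y,Y'\rb$ has mean $v$ and variance $\sum_qr_M(q)^2(1+r_M(q)^2)\le2v$. By (\ref{width}) and (\ref{dsmall}), the score $T$ of the true class satisfies
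\[
\E^*|T-\tilde T|\le\delta_M\,(2Q_M^{1/2}+\delta_M)\le1 .
\]
The inequalities of Chebyshev and Markov show that $T\le v/2$ with probability at most $36/v$.

For a wrong class, the two vectors in (\ref{score}) are independent and centered. They have the same covariance $H$, and the coupling shows that $\|H\|_{op}\le(1+\delta_M)^2\le2$. The score has mean zero and variance ${\rm tr}(\Lambda H\Lambda H)\le4v$. We have thus proved that
\begin{equation}\label{twoerrors}
\Pr^*(T\le v/2)\le\frac{36}v\qquad\mbox{and}\qquad\Pr(T\ge v/2)\le\frac{16}v~.
\end{equation}
A union bound over classes shows that the error probability is at most $36K/v$. By (\ref{vlarge}), this is at most $K\exp(-J^\sigma)$ for $J$ large. \qed

\end{document}
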